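# When Do Virtual Grids Work? Kernel-Based Solvers and Runge Approximation for Nonlinear PDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Kronecker-structured kernel solvers treat an irregular domain by covering it with a virtual grid on a bounding box. If the solver is otherwise unchanged, it enforces the PDE outside the domain as well. We ask when this is harmless. For $-\Delta u+N(u)=f$ with a broad class of absorption terms $N$, we prove that the solver converges for all smooth data exactly when $N$ fails the Keller–Osserman condition. When the condition holds, as for the benchmark $N(u)=u^3$, the error stays bounded away from zero for an open dense set of boundary data. The positive half rests on a sharp nonlinear Runge theorem: in every dimension $d\ge2$, all local solutions can be approximated by entire solutions if and only if the Keller–Osserman condition fails. We also show that masking the exterior residuals restores convergence and keeps the Kronecker structure.

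## 1 Introduction

Kernel methods solve nonlinear PDEs by balancing a reproducing kernel Hilbert space (RKHS) norm against collocation residuals (Chen et al., 2021). Recently, Xu et al. (2025) introduced the Simple Kernel-based Solver (SKS), which uses a product kernel on a tensor grid and scales to very many points. For irregular domains, they run the same solver on a virtual grid covering the domain. They report accurate results for $-\Delta u+u^3=f$ on a disc.

However, their convergence analysis requires all collocation points to lie in the closed domain, and their test solution is a formula that satisfies the PDE on the whole box. A general solution has no such extension. This leaves a basic question: *does the virtual grid work when the solution has not been manufactured?* We answer it with the following contributions.

- **Criterion.** The solver converges for all data if and only if $\int^\infty (sN(s))^{-1/2}\,ds=\infty$.
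- **Runge theorem.** The same integral decides whether the PDE has the Runge approximation property. The proof uses a Carleman weight whose convexity adapts to $N$, so it needs no bound on $N'$.
- **Benchmark.** On the disc, the cubic equation with $f=0$ and boundary value $9$ already defeats the solver, even with exponentially large penalties.
- **Remedy.** Discarding the exterior residuals gives convergence for every nonlinearity in our class.

## 2 Background

Consider the Dirichlet problem
$$
\mathcal P(u):=-\Delta u+N(u)=f\quad(x\in\Omega),\qquad u=g\quad(x\in\partial\Omega), \tag{1}
$$
where $f,g\in C^\infty(\mathbb R^d)$ and $N$ is smooth and nondecreasing. On a bounded Lipschitz domain there is a unique solution $u^*\in H^1(\Omega)\cap C(\overline\Omega)$, and it is smooth inside $\Omega$.

For odd $N$, the *Keller–Osserman condition* is
$$
\int^\infty\frac{ds}{\sqrt{sN(s)}}<\infty. \tag{KO}
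$$
By monotonicity, this is equivalent to the usual form with $\int_0^sN$ in place of $sN(s)$. Keller (1957) and Osserman (1957) proved the following *universal bound*. Under (KO), every solution of $\mathcal P(u)=f$ on a ball $B(x_0,R)$ satisfies $|u(x_0)|\le C$, where $C$ depends only on $N$, $d$, $R$ and $\sup|f|$.

## 3 Our Framework

Let $\Omega\subset Q=[0,1]^d$, and write $Q^\circ$ for the interior of $Q$. The virtual grid is $\mathcal M_h=\{0,h,\dots,1\}^d$, with $M$ points. Let $\kappa$ be a fixed product kernel with RKHS $\mathcal U$. The SKS model space is
$$
\mathcal V_h=\operatorname{span}\{\kappa(\cdot,x):x\in\mathcal M_h\}.
$$
Given boundary points $x'_1,\dots,x'_{M'}\in\partial\Omega$ and a fixed $\beta>0$, the loss is
$$
J_h(u)=\frac1M\sum_{x\in\mathcal M_h}\big(\mathcal P(u)-f\big)^2(x)+\frac{\beta}{M'}\sum_{i=1}^{M'}(u-g)^2(x'_i).
$$
The *virtual-grid solver* returns any
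$$
u_h\in\operatorname*{argmin}_{u\in\mathcal V_h}\ \|u\|_{\mathcal U}^2+\alpha_hJ_h(u). \tag{2}
$$
This is the penalized SKS objective applied at every grid point. Xu et al. (2025) describe the virtual grid only briefly, so we also study the *masked solver*, in which the first sum runs over $\mathcal M_h\cap\Omega$.

The continuous counterpart of the loss is
$$
J(u)=\int_Q(\mathcal P(u)-f)^2+\frac{\beta}{|\partial\Omega|}\int_{\partial\Omega}(u-g)^2,\qquad J_*=\inf_{u\in C^2(Q)}J(u).
$$
We say that $u^*$ *extends* if it is the restriction of a solution of $\mathcal P(U)=f$ on $Q^\circ$.

## 4 Convergence Analysis

**Assumption 4.1.** The following conditions hold.

- **(C1) Domain.** $d\in\{2,3\}$, $\Omega\subsetneq Q^\circ$ is a Lipschitz domain, and $\mathbb R^d\setminus\overline\Omega$ is connected. One boundary point is taken from each cell of a partition of $\partial\Omega$ into cells of equal measure and diameter $O(h)$.
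- **(C2) Nonlinearity.** $N$ is smooth and odd, and $N(s)/s$ is nonnegative and nondecreasing for $s>0$. The ratio $\log(s+N(s))/\log s$ has a limit in $[1,\infty]$ as $s\to\infty$.
- **(C3) Kernel.** $\mathcal U$ is continuously embedded in $C^3(Q)$ and dense in $C^2(Q)$.
- **(C4) Penalty.** For some $m\ge1$, we have $|N'(s)|\le C(1+|s|)^{m-1}$, $\alpha_h\to\infty$ and $h\alpha_h^m\to0$.

Condition (C3) holds for the square exponential (SE) kernel and for products of Matérn kernels with $\nu>3$.

**Theorem 4.2.** *Suppose Assumption 4.1 holds.*

*(a) If (KO) fails, then $u_h\to u^*$ in $L^2(\Omega)$ for all $f$ and $g$.*

*(b) If (KO) holds and $u^*$ does not extend, then*
$$
\liminf_{h\to0}\|u_h-u^*\|_{L^2(\Omega)}>0. \tag{3}
$$
*For each $f$, this happens on a set of smooth $g$ that contains an open dense set in the uniform norm on $\partial\Omega$.*

Part (a) needs functions that nearly solve the PDE on the whole box while staying close to $u^*$ on $\Omega$. The next theorem supplies them.

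**Theorem 4.3.** *Let $d\ge2$ and $f\in C^\infty(\mathbb R^d)$, and let $N$ satisfy (C2). The following are equivalent.*

1. *For every compact $K$ with connected complement, every solution of $\mathcal P(u)=f$ near $K$ is a uniform limit on $K$ of solutions on $\mathbb R^d$.*
2. *(KO) fails.*

For the cubic benchmark, the failure in Theorem 4.2 is not caused by the slow growth of the penalty.

**Proposition 4.4.** *Assume (C1), with $\Omega$ convex, $N(s)=s^3$ and $\kappa$ an SE kernel. If $u^*$ extends and (C4) holds, then $u_h\to u^*$ in $L^2(\Omega)$. If $u^*$ does not extend, then (3) holds for every penalty with*
$$
\alpha_h\to\infty,\qquad \log\alpha_h=o\big(h^{-1}\log h^{-1}\big).
$$

**Proposition 4.5.** *Under Assumption 4.1, the masked solver converges to $u^*$ in $L^2(\Omega)$ for all $f$ and $g$, whether or not (KO) holds.*

Masking multiplies the residual tensor by a fixed 0/1 array, so all Kronecker computations are unchanged. The proofs are in Appendices A–C.

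## 5 Related Work

The convergence results of Chen et al. (2021), Batlle et al. (2025) and Xu et al. (2025) place the collocation points in the closed domain. For linear problems, it is well known that analytic continuation affects the accuracy of solvers built from solutions on a larger region (Barnett & Betcke, 2008). In Theorem 4.2(b), continuation decides whether the solver converges at all.

Runge approximation for linear elliptic equations is due to Lax (1956) and Malgrange (1956), and was quantified by Rüland & Salo (2019). The closest nonlinear results come from control theory. Fernández-Cara & Zuazua (2000) controlled heat equations with growth $o(s\log^{3/2}s)$. Ervedoza & Le Balc'h (2023) controlled planar elliptic equations with growth $s\log^ps$, $p<2$. Universal bounds are a classical obstruction in that field (Aniţa & Tataru, 2002), and the implication 1⇒2 of Theorem 4.3 is of this kind.

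Two recent preprints (arXiv:2612.28706 and arXiv:2612.49259) obtain null controllability of heat equations with growth up to $s\log^2s$. They let the Carleman weight prescribe the potential of the linear problem. We use the same device, and priority for it belongs to them. Theorem 4.3 reaches the exact integral threshold, which lies beyond $s\log^2s$, and it allows $N(s)/s$ to grow in abrupt steps. For this we construct the weight from $N$ and localize the estimates at a varying scale. That scale is modeled on the auxiliary function of Shen (1995), and the localization follows the approach of Christ (1991) to minimal-norm solutions. We know of no earlier necessary and sufficient Runge criterion for this class of equations.

## 6 Benchmark Examples

The following examples are consequences of the theorems. We report no numerical experiments.

**Logarithmic absorption.** For $N(s)=s\log^p(2+s^2)$ with $p\ge0$, the solver converges for all data exactly when $p\le2$. For $N(s)\sim s\log^2s\,(\log\log s)^\gamma$, it does so exactly when $\gamma\le2$.

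**Nonlinear elliptic PDE on the disc.** Let $N(s)=s^3$, and let $\Omega$ be the disc inscribed in $[0,1]^2$, as in Xu et al. (2025). Their manufactured solution extends, so the solver converges under (C4). By Theorem 4.2(b), arbitrarily small uniform perturbations of the boundary data destroy this convergence.

**An explicit failure.** On the same disc, take $f=0$ and $g=9$. Suppose $u^*$ had an extension $U$. Since $u^*$ is radial, the angular derivative of $U$ vanishes on $\Omega$. This derivative solves the linearized equation, so it vanishes on $Q^\circ$ by unique continuation. The profile of $U$ along a half-diagonal therefore defines a radial solution on the disc of radius $R=1/\sqrt2$.

With $\varrho$ the distance to the center, the function $w=\sqrt8\,R/(R^2-\varrho^2)$ satisfies $\Delta w\le w^3$. Comparison on slightly smaller discs gives $9\le w|_{\varrho=1/2}=8$, a contradiction. Hence (3) holds for every fixed SE length-scale and every penalty in Proposition 4.4.

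## 7 Conclusion

We have determined when a kernel solver may enforce a semilinear PDE on a virtual grid. The answer is the Keller–Osserman integral, which also characterizes nonlinear Runge approximation. Manufactured solutions cannot reveal the failure, and masking the exterior residuals removes it.

## References

- S. Aniţa and D. Tataru. Null controllability for the dissipative semilinear heat equation. *Appl. Math. Optim.* 46, 2002.
- A. Barnett and T. Betcke. Stability and convergence of the method of fundamental solutions for Helmholtz problems on analytic domains. *J. Comput. Phys.* 227, 2008.
- P. Batlle, Y. Chen, B. Hosseini, H. Owhadi and A. Stuart. Error analysis of kernel/GP methods for nonlinear and parametric PDEs. *J. Comput. Phys.* 520, 2025.
- Y. Chen, B. Hosseini, H. Owhadi and A. Stuart. Solving and learning nonlinear PDEs with Gaussian processes. *J. Comput. Phys.* 447, 2021.
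- M. Christ. On the $\bar\partial$ equation in weighted $L^2$ norms in $\mathbb C^1$. *J. Geom. Anal.* 1, 1991.
- B. Dahlberg. On the Poisson integral for Lipschitz and $C^1$-domains. *Studia Math.* 66, 1979.
- S. Ervedoza and K. Le Balc'h. Cost of observability inequalities for elliptic equations in 2-d with potentials and applications to control theory. *Comm. PDE* 48, 2023.
- E. Fernández-Cara and E. Zuazua. Null and approximate controllability for weakly blowing up semilinear heat equations. *Ann. IHP Anal. Non Linéaire* 17, 2000.
- A. Fursikov and O. Imanuvilov. *Controllability of Evolution Equations.* Seoul National University, 1996.
- J. Keller. On solutions of $\Delta u=f(u)$. *Comm. Pure Appl. Math.* 10, 1957.
- P. Lax. A stability theorem for solutions of abstract differential equations, and its application to the study of the local behavior of solutions of elliptic equations. *Comm. Pure Appl. Math.* 9, 1956.
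- B. Malgrange. Existence et approximation des solutions des équations aux dérivées partielles et des équations de convolution. *Ann. Inst. Fourier* 6, 1956.
- R. Osserman. On the inequality $\Delta u\ge f(u)$. *Pacific J. Math.* 7, 1957.
- A. Rüland and M. Salo. Quantitative Runge approximation and inverse problems. *IMRN*, 2019.
- Z. Shen. $L^p$ estimates for Schrödinger operators with certain potentials. *Ann. Inst. Fourier* 45, 1995.
- G. Strang. Trigonometric polynomials and difference methods of maximum accuracy. *J. Math. and Phys.* 41, 1962.
- Z. Xu, D. Long, Y. Xu, G. Yang, S. Zhe and H. Owhadi. Toward efficient kernel-based solvers for nonlinear PDEs. *ICML*, 2025. arXiv:2410.11165.
- Small-time global null-controllability of slightly superlinear heat equations beyond the 3/2-barrier. arXiv:2612.28706.
- Null controllability of the semilinear heat equation at the critical logarithmic growth. arXiv:2612.49259.

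# Appendix

## A Proof of Theorem 4.3

The main work is the following lemma.

**Lemma A.1.** *Assume (C2), and suppose (KO) fails. Let $K$ be compact with connected complement, and let $\mathcal P(u)=f$ on an open set $O\supset K$. For every ball $B\supset K$ and every $\delta>0$, there is $v\in C^\infty(\overline B)$ with $v=u$ on $K$ and $|\mathcal P(v)-f|\le\delta$ on $B$.*

Set $V(t)=e^{-t}N(e^t)$, which is smooth, nonnegative and nondecreasing on $\mathbb R$. If the limit in (C2) exceeded $1$, then (KO) would hold. Hence
$$
\log(1+V(t))=o(t)\quad(t\to\infty),\qquad\int^\infty V(t)^{-1/2}\,dt=\infty. \tag{4}
$$
We use two parameters. First $\lambda$ is fixed sufficiently large, and then $\tau\to\infty$. Constants $c,C$ depend on neither parameter, and $C_\lambda$ does not depend on $\tau$.

**Step 1. A phase function.** We may assume that $O$ is bounded. Fix a ball $B'\supset\overline B$. We construct a smooth $\rho$ with
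$$
\rho<-3\text{ on }K,\qquad\{\rho\le1\}\subset O,\qquad\nabla\rho\ne0\text{ on }\overline{B'}\cap\{\rho\ge-3\}.
$$

Since $\mathbb R^d\setminus K$ is connected, $\mathbb R^d\setminus O$ lies in a closed connected set $F$ disjoint from $K$. Take a smooth function equal to $0$ near $K$ and $1$ near $F$, and a regular value in $(0,1)$. Let $K_1$ be the complement of the component of the strict superlevel set that contains $F$. Then $K_1\subset O$ is a smooth compact neighborhood of $K$ with connected complement.

On a thin collar of $\partial K_1$, let $\rho$ be a multiple of the signed distance, ranging over $[-4,2]$. Extend it with values below $-4$ inside and above $2$ outside. Arrange that it is Morse outside and equals $|x|$ at infinity. The set $\{\rho>1\}$ is connected and unbounded, and it contains finitely many critical points. As in Fursikov & Imanuvilov (1996), a compactly supported diffeomorphism of this set moves them out of $\overline{B'}$.

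We work on $D=B'\cap\{\rho>-3\}$.

**Step 2. A weight adapted to $N$.** We claim that, for large $\tau$, there are smooth positive functions $\sigma,\omega$ on $[-\tau,\infty)$ such that
$$
\sigma'=\sigma/\omega^2,\qquad 2\lambda\le\omega\le\sqrt{\sigma/\lambda},\qquad|\omega'|\le1/\lambda, \tag{5}
$$
$$
V(t+\omega)-V(t-\omega)\le\frac{2\sigma^2}{\lambda\omega},\qquad V(t+\omega)\le\frac{\sigma^2}{\lambda}, \tag{6}
$$
$$
\sigma(t)\le C_\lambda(1+t+\tau)\ \text{ for }t\le-\tau/2,\qquad\int^\infty\frac{dt}{\sigma}=\infty. \tag{7}
$$

*Construction.* Put $\varepsilon=1/(32\lambda^3)$ and
$$
W(t)=\int_0^\infty V(t+s)e^{-\varepsilon s}\,ds,
$$
which is finite by (4). We have $W\ge V$ and $0\le W'=\varepsilon W-V\le\varepsilon W$. Also $W'(t)\ge\frac12(V(t+1)-V(t))$, and integrating this gives
$$
V(b)-V(a)\le2\big(W(b)-W(a-1)\big)\qquad(a\le b). \tag{8}
$$
Define $\omega=\omega(t,\sigma)>0$ by
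$$
A_1+A_2=1,\qquad A_1=\frac{\lambda\omega^2}{\sigma},\qquad A_2=\frac{\lambda\omega\,\Gamma}{\sigma^2},\qquad\Gamma=W(t+\lambda\omega)-W(t-\lambda\omega).
$$
The sum $A_1+A_2$ increases from $0$ to $\infty$ with positive $\omega$-derivative, so $\omega$ is well defined and smooth. Solve $\sigma'=\sigma/\omega^2$ with
$$
\sigma(-\tau)=\sigma_0:=\max\{16\lambda^3,\sqrt{2\lambda W(0)}\}.
$$
By definition, $\omega\le\sqrt{\sigma/\lambda}$ and $\Gamma\le\sigma^2/(\lambda\omega)$.

Write $W'_\pm=W'(t\pm\lambda\omega)$ and $Z=\lambda\omega(W'_++W'_-)/\sigma^2$. Differentiating $A_1+A_2=1$ along the solution gives
$$
\omega'\Big(\frac{2A_1+A_2}{\omega}+\lambda Z\Big)=\frac{A_1+2A_2}{\omega^2}-\frac{\lambda\omega}{\sigma^2}(W'_+-W'_-).
$$
Thus $|\omega'|\le\max\{2/\omega,1/\lambda\}$.

*Proof of (5) and (6).* We show that
$$
W(t+\lambda\omega)\le\sigma^2/\lambda \tag{9}
$$
holds throughout. Wherever (9) holds, we have $\omega>2\lambda$. Indeed, otherwise $A_1\le1/4$, while $W'\le\varepsilon W$ gives $A_2\le2\varepsilon\lambda\omega^2\le1/4$. For large $\tau$, (9) holds at $t=-\tau$, since there $t+\lambda\omega\le0$.

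Suppose $\omega>2\lambda$ on $[-\tau,T)$, so that $|\omega'|\le1/\lambda$ there. For a smooth nondecreasing function $H$, set
$$
\widetilde H(t)=\frac12\int_{-1}^1H(t+s\omega(t))\,ds.
$$
Then
$$
0\le\widetilde H'\le\frac{H(t+\omega)-H(t-\omega)}{\omega}. \tag{10}
$$
In particular $\widetilde W'\le\Gamma/\omega\le(\sigma^2)'/(2\lambda)$. By the choice of $\sigma_0$, we get $\widetilde W\le\sigma^2/(2\lambda)$. Hence $W(t+\lambda\omega)\le\widetilde W+\Gamma\le\sigma^2/\lambda$ up to $T$, and so $\omega(T)>2\lambda$.

By continuation, the solution is global and satisfies (5) and (9). Now (6) follows from (8) and (9).

*Proof of (7).* Fix $t_1$ with $\sigma(t_1)\ge e\sigma_0$, and choose $t_0$ with $\sigma(t_0)=\sigma(t_1)/e$. Then $\int_{t_0}^{t_1}\omega^{-2}=1$. Let $\Sigma\subset[t_0,t_1]$ be the closed set where $A_2\ge1/2$. Outside $\Sigma$, we have $\omega^{-2}\le2\lambda/\sigma(t_0)$.

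Attach to each $t$ the open window $I(t)=(t-\lambda\omega(t),t+\lambda\omega(t))$. Choose $s_1\in\Sigma$ minimizing $\omega$, and discard every point whose window meets $I(s_1)$. Repeat on the remaining compact set. The selected windows are disjoint and have length at least $4\lambda^2$, so the process stops.

A point $t$ discarded at step $i$ satisfies $\omega(t)\ge\max\{\omega(s_i),|t-s_i|/(2\lambda)\}$. The integral of $\omega^{-2}$ over these points is therefore at most
$$
\frac{8\lambda}{\omega(s_i)}\le\frac{16\lambda^2\,\Gamma(s_i)}{\sigma(t_0)^2}.
$$
By (5), every window ends before $2t_1+\tau+\sqrt{\lambda\sigma_0}$. Summing over the disjoint windows yields
$$
1\le\frac{2\lambda(t_1+\tau)}{\sigma(t_0)}+\frac{16\lambda^2\,W(2t_1+\tau+\sqrt{\lambda\sigma_0})}{\sigma(t_0)^2}.
$$
Consequently, for all $t\ge-\tau$,
$$
\sigma(t)\le C_\lambda\Big(1+t+\tau+W(2t+\tau+\sqrt{\lambda\sigma_0})^{1/2}\Big).
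$$
This proves the first part of (7).

For large $t$, (4) gives $W(3t)\le V(6t)/\varepsilon+1$, so $\sigma(t)\le C_\lambda(t+\sqrt{V(6t)})$. By monotonicity and (4), the series $\sum_j\min\{1,2^j/\sqrt{V(2^j)}\}$ diverges. This proves the second part.

**Step 3. A Carleman estimate.** Solve $\Psi'=\sigma(\Psi)$ with $\Psi(0)=0$. By (7), for large $\tau$ the solution exists on $[-3,\infty)$, and $\Psi(-3)+\tau\to\infty$. By (5), $\sigma(t)\ge\lambda(t+\tau)$. Hence
$$
\Psi(-1)\le-\tau/2,\qquad\sigma(\Psi(-3))\to\infty. \tag{11}
$$
Set $\psi=\Psi(\rho)$. From now on, $\sigma$ and $\omega$ are evaluated at $\psi(x)$. Define
$$
q=\widetilde V(\psi),\qquad\mu=\Psi''(\rho)=\frac{\sigma^2}{\omega^2},\qquad G=\frac{\sigma^2}{\omega},\qquad\ell=\frac{\omega}{\sigma}.
$$
Both $\sigma$ and $G$ tend to infinity uniformly on $D$ as $\tau\to\infty$. We have
$$
\nabla\psi=\sigma\nabla\rho,\qquad\nabla^2\psi=\mu\,\nabla\rho\otimes\nabla\rho+\sigma\nabla^2\rho.
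$$
From (5), (6) and (10),
$$
\lambda\sigma\le\mu\le\sigma^2,\qquad0\le q\le\sigma^2/\lambda,\qquad|\nabla\mu|+|\nabla q|+|\nabla\Delta\psi|\le C\mu\sigma/\lambda. \tag{12}
$$

Write $L=e^\psi(-\Delta+q)e^{-\psi}=S+T$, where
$$
S=-\Delta-|\nabla\psi|^2+q,\qquad T=2\nabla\psi\cdot\nabla+\Delta\psi.
$$
Norms and inner products are those of $L^2(D)$. For real $y\in C_c^\infty(D)$, integration by parts gives
$$
2(Sy,Ty)=\int 4\nabla^2\psi(\nabla y,\nabla y)+2y\,\nabla\Delta\psi\cdot\nabla y+\big(4\nabla^2\psi(\nabla\psi,\nabla\psi)-2\nabla\psi\cdot\nabla q\big)y^2.
$$
Put $X=\int\mu\sigma^2y^2$ and $Y=\int\mu|\nabla y|^2$. Since $|\nabla\rho|\ge c$ on $D$, (12) gives
$$
\|Ly\|^2\ge\|Sy\|^2+cX-\frac C\lambda(X+Y).
$$
On the other hand,
$$
(Sy,\mu y)=Y+\int y\,\nabla\mu\cdot\nabla y+\int\mu\,(q-|\nabla\psi|^2)\,y^2,
$$
so $Y\le C(\|Sy\|^2+X)$. For large $\lambda$, we conclude that
$$
\|Gy\|+\|\ell^{-1}\nabla y\|\le C\|Ly\|\qquad(y\in H_0^2(D)). \tag{13}
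$$

**Step 4. A localized right inverse.** By (13), $\|Ly\|$ is an equivalent norm on $H_0^2(D)$. Given $F\in L^2(D)$, let $y\in H_0^2(D)$ solve
$$
(Ly,L\varphi)=(e^{-\psi}F,\varphi)\qquad\text{for all }\varphi\in H_0^2(D). \tag{14}
$$
Then $\mathcal RF:=e^\psi Ly$ satisfies $(-\Delta+q)\mathcal RF=F$ in $D$. The operator $\mathcal R$ is linear and bounded on $L^2(D)$.

For $x_0\in D$, put
$$
\theta(x)=\big(\lambda^2\ell(x_0)^2+|x-x_0|^2\big)^{-d/2}.
$$
We claim that, uniformly in $x_0$,
$$
\|\theta e^{-\psi}\mathcal RF\|\le C\|\theta e^{-\psi}F/G\|. \tag{15}
$$
As a function of $\rho$, the length $\ell$ has derivative $\omega'-1/\omega$. Hence $\lambda\ell(x)\le\lambda\ell(x_0)+C|x-x_0|$. For $\Theta=\theta^{\pm1}$, it follows that
$$
|\nabla\Theta|\le\frac{C\Theta}{\lambda\ell},\qquad|\Delta\Theta|\le\frac{C\Theta}{(\lambda\ell)^2}.
$$
Since $\ell^{-2}\le\sigma/\ell=G$, estimate (13) implies
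$$
\|\Theta^{-1}L(\Theta w)-Lw\|\le\frac C\lambda\|Lw\|\qquad(w\in H_0^2(D)).
$$
Take $w=\theta y$ and $\varphi=\theta w$ in (14). For large $\lambda$,
$$
\tfrac12\|Lw\|^2\le\big(\theta L(\theta^{-1}w),\,\theta^{-1}L(\theta w)\big)=(\theta e^{-\psi}F,w)\le C\|\theta e^{-\psi}F/G\|\,\|Lw\|.
$$
As $\|\theta Ly\|\le2\|Lw\|$, this proves (15).

**Step 5. The nonlinear problem.** Choose $u_0\in C_c^\infty(\mathbb R^d)$ equal to $u$ on $\{\rho\le1\}$, and let $r=f-\mathcal P(u_0)$. On $D$, the function $r$ is bounded and supported where $\psi\ge0$. Thus $|r|\le Ge^\psi/\lambda$ for large $\tau$. The equation $\mathcal P(u_0+z)=f$ reads
$$
(-\Delta+q)z=r+E(x,z),\qquad E(x,z)=qz+N(u_0)-N(u_0+z).
$$

We first observe that
$$
|N(s)-qs|\le\frac{2G}{\lambda}\big(|s|+e^\psi\big)\qquad\text{for }|s|\le e^{\psi+\omega}. \tag{16}
$$
If $|s|\ge e^{\psi-\omega}$, then $V(\log|s|)$ and $q$ both lie between $V(\psi-\omega)$ and $V(\psi+\omega)$, and the first part of (6) applies. Otherwise both lie in $[0,\sigma^2/\lambda]$, and $|s|\le e^\psi/\omega$.

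Next, for large $\tau$,
$$
|E(x,z)|\le\frac{CG}{\lambda}\big(|z|+e^\psi\big)\qquad\text{for }|z|\le\tfrac12e^{\psi+\omega}. \tag{17}
$$
To see this, let $M_0=1+\sup|u_0|$ and distinguish two cases.

- If $\max\{|z|,e^\psi\}\ge M_0$, apply (16) to $s=u_0$ and to $s=u_0+z$.
- Otherwise, $q\le V(\log M_0)+2G/\lambda$ and $|u_0+z|\le2M_0$. Both $V(\log M_0)$ and the Lipschitz constant of $N$ on $[-2M_0,2M_0]$ are below $G/\lambda$ for large $\tau$.

Let $\widehat E(x,z)$ be $E$ evaluated after clipping $z$ to the range in (17). It is bounded and continuous, and it satisfies the bound in (17) for all $z$. The map
$$
z\mapsto\mathcal R\big(r+\widehat E(\cdot,z)\big)
$$
is continuous on $L^1(D)$. Its range is bounded in $L^2(D)$ and in $H^2_{\rm loc}(D)$, so it is precompact in $L^1(D)$. Schauder's theorem gives a fixed point $z$.

By (15) and (17),
$$
\|\theta e^{-\psi}z\|\le\frac C\lambda\big(\|\theta e^{-\psi}z\|+\|\theta\|\big).
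$$
For large $\lambda$, we obtain $\|\theta e^{-\psi}z\|\le\|\theta\|$ for every $x_0$.

**Step 6. Removing the clipping.** Let $x_0$ lie in a fixed compact neighborhood in $D$ of $\overline B\cap\{\rho\ge-2\}$. For large $\tau$, the ball $B_0=B(x_0,1/\sigma(x_0))$ lies in $D$. Since $|\nabla(1/\sigma)|\le C/\lambda^2$, each of $\sigma$, $e^\psi$ and $\theta$ is comparable on $B_0$ to its value at $x_0$. Moreover,
$$
|\Delta z|\le C\sigma^2(|z|+e^\psi),\qquad\frac{\|\theta\|}{\theta(x_0)}\le C(\lambda\ell(x_0))^{d/2}.
$$
Rescaled interior elliptic estimates give, at $x_0$,
$$
|z|+\sigma^{-1}|\nabla z|\le C\big(\sigma^{d/2}\|z\|_{L^2(B_0)}+e^\psi\big)\le C(\lambda\omega)^{d/2}e^\psi\le C\omega^de^\psi. \tag{18}
$$
For large $\lambda$, this is less than $\frac12e^{\psi+\omega}$. So the clipping is inactive, and $u_0+z$ is a smooth solution near $\overline B\cap\{\rho\ge-2\}$.

On $\overline B\cap\{-2\le\rho\le-1\}$, (7) and (11) give $\psi\le-\tau/2$ and $\omega^2\le\sigma\le C_\lambda\tau$. By (18), $z$ and $\nabla z$ tend to zero uniformly there.

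Choose a smooth $\chi$ equal to $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$, and set $v=u_0+\chi(\rho)z$. Then $v=u$ on $K$. The residual $\mathcal P(v)-f$ vanishes outside this strip and tends to zero uniformly inside it. This proves Lemma A.1. ∎

**Proof of Theorem 4.3.** Suppose (KO) fails, and take $v$ from Lemma A.1. Solve $\mathcal P(\tilde v)=f$ in $B$ with $\tilde v=v$ on $\partial B$. By the maximum principle, $|\tilde v-v|\le C_B\delta$. Repeat this on an exhausting sequence of balls, with errors of arbitrarily small sum. The locally uniform limit is an entire solution close to $u$ on $K$.

Conversely, suppose (KO) holds, and take $K=\{0\}$. Entire solutions obey the universal bound at $0$. Local solutions take arbitrarily large values at $0$, as one sees by prescribing a large constant on the boundary of a sufficiently small ball. ∎

## B Proof of Theorem 4.2

**Step 1. Reduction to the continuous loss.** Comparison with $u=0$ in (2) gives $\|u_h\|_{\mathcal U}^2\le C\alpha_h$.

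For $v\in\mathcal U$, its orthogonal projection $v_h$ onto $\mathcal V_h$ converges to $v$ in $\mathcal U$, because $\kappa$ is continuous and the grids become dense. Therefore
$$
J_h(u_h)\le J_h(v_h)+\|v\|^2_{\mathcal U}/\alpha_h\to J(v).
$$
By (C3), whenever $\alpha_h\to\infty$,
$$
\limsup_{h\to0}J_h(u_h)\le J_*. \tag{19}
$$
Under (C4), the two squared residuals of $u_h$ have $C^1$ norm at most $C\alpha_h^m$. Hence $|J_h(u_h)-J(u_h)|\le Ch\alpha_h^m$, and
$$
J(u_h)\to J_*. \tag{20}
$$

For $u\in C^2(Q)$, the difference $u-u^*$ solves a linear equation with a nonnegative potential. Thus $|u-u^*|\le w_1+w_2$ on $\Omega$. Here $-\Delta w_1=|\mathcal P(u)-f|$ with zero boundary values, and $w_2$ is harmonic with boundary values $|u-g|$.

On a Lipschitz domain, harmonic extension is bounded from $L^2(\partial\Omega)$ to $L^2(\Omega)$ (Dahlberg, 1979). Consequently,
$$
\|u-u^*\|_{L^2(\Omega)}\le C\big(\|\mathcal P(u)-f\|_{L^2(\Omega)}+\|u-g\|_{L^2(\partial\Omega)}\big). \tag{21}
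$$

**Step 2. Proof of (a).** By (20) and (21), it suffices to show that $J_*=0$.

Take a partition of unity $\{\chi_i\}$ near $\overline\Omega$, subordinate to Lipschitz charts with inward directions $e_i$. Use $e_i=0$ for interior charts. For small $t>0$, the function
$$
w_t=\sum_i\chi_i\,u^*(\cdot+te_i)
$$
is smooth near $\overline\Omega$. Since $u^*\in H^1(\Omega)\cap C(\overline\Omega)$ and $\Delta u^*$ is bounded, as $t\to0$ we have
$$
w_t\to u^*\text{ uniformly on }\overline\Omega,\qquad\mathcal P(w_t)\to f\text{ in }L^2(\Omega). \tag{22}
$$
Let $\tilde f=f+\chi\,(\mathcal P(w_t)-f)$, where $\chi$ is a cutoff equal to $1$ near $\overline\Omega$. Taking $t$ small and then the support of $\chi$ close to $\overline\Omega$, we make $\|\tilde f-f\|_{L^2(Q)}$ arbitrarily small.

Apply Lemma A.1 to $w_t$, with right-hand side $\tilde f$, $K=\overline\Omega$ and $B\supset Q$. The resulting $v$ has arbitrarily small $J(v)$.

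**Step 3. Compactness under (KO).** Suppose $r_h=\mathcal P(u_h)-f$ is bounded in $L^2_{\rm loc}(Q^\circ)$. On a ball compactly contained in $Q^\circ$, compare $u_h$ with the exact solution having the same boundary values. Their difference is bounded by the Green potential of $|r_h|$. This potential is uniformly bounded because $d\le3$.

The universal bound now shows that $u_h$ is locally uniformly bounded, and so it is bounded in $H^2_{\rm loc}(Q^\circ)$. Along a subsequence, $u_h\to U$ locally uniformly in $Q^\circ$, and $r_h\rightharpoonup r:=\mathcal P(U)-f$ in $L^2_{\rm loc}(Q^\circ)$.

**Step 4. Proof of (b).** Suppose $u_h\to u^*$ in $L^2(\Omega)$ along a subsequence. By (20), Step 3 applies. Its limit satisfies $U=u^*$ on $\Omega$. Hence $r=0$ on $\Omega$, and $U=g$ on $\partial\Omega\cap Q^\circ$.

For $\varphi\in C_c^\infty(Q^\circ)$ and $t\in\mathbb R$, put
$$
D_t=-t\Delta\varphi+N(U+t\varphi)-N(U).
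$$
We have $J(u_h+t\varphi)\ge J_*=\lim J(u_h)$. Passing to the limit in the difference gives
$$
0\le\int_Q(2rD_t+D_t^2)+\frac{\beta t^2}{|\partial\Omega|}\int_{\partial\Omega}\varphi^2. \tag{23}
$$
Divide by $t$ and let $t\to0$ from both sides. This yields $-\Delta r+N'(U)r=0$ in $Q^\circ$. The potential is locally bounded and $r$ vanishes on $\Omega$, so unique continuation gives $r\equiv0$. Thus $u^*$ extends, which proves (3) by contraposition.

Finally, fix a small closed ball in $Q^\circ$ centered at a point of $\partial\Omega$. If $u^*$ extends, the universal bound and interior gradient estimates show that $g$ is Lipschitz on the part of $\partial\Omega$ in this ball. The Lipschitz constant is independent of $g$. This property is closed under uniform limits, and arbitrarily small oscillatory perturbations destroy it. So it fails on an open dense set. ∎

## C Proofs of Propositions 4.4 and 4.5

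**Proof of Proposition 4.4.** Let $U\in H^2_{\rm loc}(Q^\circ)$ satisfy $\mathcal P(U)\in L^2(Q)$ and $U|_\Omega\in C(\overline\Omega)$. Define $J(U)$ using boundary values from $\Omega$. Fix $x_c\in\Omega$, and for $s<1$ put
$$
U_s(x)=sU(x_c+s(x-x_c)).
$$
Then $U_s\in H^2(Q)$ and $\mathcal P(U_s)(x)=s^3\mathcal P(U)(x_c+s(x-x_c))$. By convexity of $\Omega$ and continuity of dilations in $L^2$, we have $J(U_s)\to J(U)$ as $s\uparrow1$. Since $J$ is continuous on $H^2(Q)$,
$$
J_*\le J(U). \tag{24}
$$
If $u^*$ extends, this gives $J_*=0$, and convergence follows from (20) and (21).

For the second claim, fix a small $\delta>0$ and let $k=\lfloor\delta/h\rfloor$. The Gaussian moment formula and the reproducing property bound all derivatives of order $j$ of $u\in\mathcal U$ by $C^j\sqrt{j!}\,\|u\|_{\mathcal U}$. So the Taylor polynomial $p_h$ of $u_h$ of degree $k$ satisfies
$$
\|u_h-p_h\|_{C^2(Q)}\le C^k(k!)^{-1/2}\sqrt{\alpha_h}.
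$$
By the hypothesis on $\alpha_h$, the right side tends to zero even after multiplication by any fixed power of $\alpha_h$. Hence $\mathcal P(u_h)-\mathcal P(p_h)\to0$ uniformly. Approximating $f$ by polynomials, we find that $r_h$ is uniformly within $o(1)$ of a polynomial $R_h$ of degree at most $3k$.

We use the stability of centered interpolation (Strang, 1962). If $a_j(s)$, $|j|\le n$, are the Lagrange weights on the integers $-n,\dots,n$, then
$$
\Big|\sum_ja_j(s)e^{ij\xi}\Big|\le1\qquad(|s|\le1,\ \xi\in\mathbb R).
$$
Take $n=2k$. A univariate polynomial $R$ of degree at most $3k$ satisfies $R(x+sh)=\sum_ja_j(s)R(x+jh)$. Extend its samples on the grid by zero, apply Plancherel's theorem, and integrate over $|s|\le1/2$. This gives
$$
\int_{2\delta}^{1-2\delta}R^2\le h\sum_{i=0}^{1/h}R(ih)^2.
$$
Applying this inequality to $R_h$ in each variable, and using (19), we obtain
$$
\limsup_{h\to0}\int_{[2\delta,1-2\delta]^d}r_h^2\le J_*.
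$$

Now suppose $u_h\to u^*$ along a subsequence. Step 3 of Appendix B gives a limit $U$ that equals $u^*$ on $\Omega$. By weak lower semicontinuity and $\delta\to0$, we have $J(U)=\int_Qr^2\le J_*$. By (24), $J(U+t\varphi)\ge J(U)$ for all $t$ and all $\varphi\in C_c^\infty(Q^\circ)$. This is (23), so $u^*$ extends as before. ∎

**Proof of Proposition 4.5.** Replace $\int_Q$ by $\int_\Omega$ in $J$. Only an $O(h)$ fraction of the grid cells meet $\partial\Omega$, so Step 1 of Appendix B remains valid. Smooth extensions to $Q$ of the functions in (22) show that the new infimum is zero. Convergence follows from (20) and (21). ∎

## D Limitation and Discussion

Our results concern global minimizers in exact arithmetic, and they give no convergence rate. We do not treat penalties beyond the range of Proposition 4.4, or kernels that change with $h$.

The limit in (C2) is used only to obtain the first part of (4). It excludes nonlinearities that alternate between nearly linear and power-law growth, and we do not know whether it can be dropped.

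Finally, the stationary Allen–Cahn benchmark of Xu et al. (2025), $\Delta u+u^3-u=f$, has a cubic term of the opposite sign. Neither half of our argument applies to it, and its Runge property remains open here.
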